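# The Mass Omitted by Extremal Distributions for the Rényi Strong Data Processing Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a reference distribution $\mu$ and a channel $K$, the strong data processing (SDPI) constant of Rényi divergence is a supremum over input distributions. We consider finite alphabets and pairs $(\mu,K)$ whose $\chi^2$ SDPI constant lies strictly between $0$ and $1$. For orders $2\le\alpha<\infty$, a distribution attaining the supremum is known to vanish on at least one letter. We ask how much of $\mu$ it has to omit. We prove that it vanishes on a set of $\mu$-probability at least $ce^{-\alpha}$, where $c>0$ is an absolute constant. We also determine the optimal bound asymptotically: it is $(1+o(1))e^{1-\alpha}$ as $\alpha\to\infty$, and Z-channels achieve it. For each $1<\alpha<2$, in contrast, there are binary channels whose extremal distributions all have full support.

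## I. Introduction

Passing two distributions through the same channel cannot increase their relative entropy. Strong data processing inequalities (SDPI) quantify the decrease, both for relative entropy [1] and for general $\Phi$-divergences [2]. The Rényi divergence of order $\alpha>1$ and its SDPI constant are
$$D_\alpha(\nu\|\mu):=\frac1{\alpha-1}\log\mathbb E_\mu\left[\left(\frac{d\nu}{d\mu}\right)^{\alpha}\right],\qquad \eta_\alpha(\mu,K):=\sup_{\nu\ne\mu}\frac{D_\alpha(\nu K\|\mu K)}{D_\alpha(\nu\|\mu)}.\tag{1}$$
This constant was studied in [3], [4]. It also appears in noisy function inequalities [5] and in communication converses [6]. We call $\nu$ *extremal* if it attains the supremum in Eq. (1). We work on finite alphabets, and call a pair $(\mu,K)$ *nondegenerate* if $\mu$ and $\mu K$ have full support and $0<\eta_{\chi^2}(\mu,K)<1$.

Extremal functions for log-Sobolev inequalities of irreducible chains are strictly positive [7]. For the contraction of relative entropy they may or may not have full support [8]. Rényi divergence behaves differently. Jin, Esposito and Gastpar [3, Theorem 4] found that, for $\alpha=2$, the supremum can be restricted to distributions with a zero entry. Vandenbroucque, Esposito and Gastpar [4, Theorem 4] proved that, for nondegenerate pairs and $2\le\alpha<\infty$, every extremal distribution has a zero entry. This resembles the compact support of the optimizers in Nash's inequality [9].

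These theorems guarantee only that the zero set has probability at least $\min_x\mu(x)$, which tends to zero on large alphabets. They leave open whether an extremal distribution can discard just one negligible letter. This leads us to define
$$\omega(\alpha):=\inf\ \mu(\{x:\nu(x)=0\}),\tag{2}$$
where the infimum runs over all finite alphabets, all nondegenerate pairs $(\mu,K)$, and all $\nu$ that are extremal at order $\alpha$.

In this paper, we show that there are absolute constants $c,C>0$ such that
$$ce^{-\alpha}\le\omega(\alpha)\le Ce^{-\alpha}\quad(2\le\alpha<\infty),\qquad \lim_{\alpha\to\infty}e^{\alpha-1}\omega(\alpha)=1.\tag{3}$$
For a nondegenerate pair with uniform $\mu$ and $\alpha=2$, for instance, a fixed fraction of the entries of every extremal distribution must be zero. An elementary example shows that $\omega(\alpha)=0$ for $1<\alpha<2$, so $\omega$ jumps at order two. We do not optimize $c$ and $C$, and we do not determine $\omega(2)$ exactly.

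The idea is as follows. An extremal distribution that omits very little is close to $\mu$. Small fluctuations around $\mu$ contract at the $\chi^2$ rate, which is too fast for them to be extremal. The divergence must therefore come from a small set on which the density drops sharply. Functions concentrated on that set then compete with $\nu$, and they win once its mass falls below about $e^{1-\alpha}$. We rely on the monotonicity theorem and the optimality condition of [4]. The iterations over moments and level sets follow the classical methods of Moser and De Giorgi; see also [10] for truncation arguments.

## II. Preliminaries and Notations

Throughout, $(\mu,K)$ is nondegenerate, $1<\alpha<\infty$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $(X,Y)$ have law $\mu(x)K(y|x)$. Expectations and norms refer to this law, and $\mathbb E[u;B]:=\mathbb E[u1_B]$. We write
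$$Kw(x):=\mathbb E[w(Y)\mid X=x],\qquad K^*u(y):=\mathbb E[u(X)\mid Y=y],\qquad S:=KK^*,$$
and abbreviate
$$\gamma:=\alpha-1,\quad \beta:=\alpha/\gamma,\quad \eta:=\eta_\alpha(\mu,K),\quad \delta:=1-\eta,\quad \lambda:=\eta_{\chi^2}(\mu,K).$$
The Markov operator $S$ is positive semidefinite, and $\lambda$ is its largest eigenvalue on mean-zero functions. In particular, $\operatorname{Var}K^*u\le\lambda\operatorname{Var}u$.

For an extremal $\nu$ we set
$$f:=\frac{d\nu}{d\mu},\quad g:=K^*f,\quad D:=D_\alpha(\nu\|\mu),\quad H:=\mathbb Ef^\alpha=e^{\gamma D},\quad G:=\mathbb Eg^\alpha=H^\eta.$$
Its zero set is $Z:=\{f=0\}$, and its *omitted mass* is $m:=\mu(Z)$.

We use three known facts.

1. The constant $\eta_q(\mu,K)$ is non-decreasing in $q\ge1$ [4, Theorem 1]. By homogeneity,
$$\|K^*u\|_q\le\|u\|_1^{\delta}\,\|u\|_q^{\eta}\qquad(u\ge0,\ 1\le q\le\alpha).\tag{4}$$

2. Either $\eta=\lambda$, or $\lambda<\eta<1$ and an extremal distribution exists [4, Theorem 3]. In both cases $0<\eta<1$. For $\alpha\ge2$, extremal distributions exist and each has $m>0$ [4, Theorem 4].

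3. Every extremal distribution satisfies $K(g^\gamma)/G\le\delta+\eta f^\gamma/H$, with equality outside $Z$ [4, Theorem 3]. We write this as
$$\frac{K(g^\gamma)}{G}=\delta(1-\sigma)+\eta\,\frac{f^\gamma}{H},\qquad 0\le\sigma\le1_Z.\tag{5}$$

## III. Dimension-free estimates

In this section we assume $\alpha\ge2$ and prove three estimates that do not involve the alphabet sizes. The first is a dual form of Eq. (4). A version for indicator functions appears in [6, Corollary III.5].

**Lemma 1.** *Let $k=Kv$, $b\in\mathbb R$ and $r\ge\beta$. Then*
$$\mathbb E(b-k)_+^r\le\mu(k<b)^\delta\,\mathbb E(b-v)_+^r,\qquad \mathbb E(k-b)_+^r\le\mu(k>b)^\delta\,\mathbb E(v-b)_+^r.$$

*Proof.* Put $w=(b-v)_+$, $u=(b-k)_+^{r-1}$ and $q=r/(r-1)\le\alpha$. Jensen's inequality gives $(b-k)_+\le Kw$, and Hölder's inequality gives $\|u\|_1\le\mu(k<b)^{1/r}\|u\|_q$. By Eq. (4),
$$\|u\|_q^q\le\mathbb E[wK^*u]\le\|w\|_r\,\mu(k<b)^{\delta/r}\,\|u\|_q .$$
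Rearranging gives the first claim. The second follows by changing signs. ∎

Next we show that the bound $\eta\ge\lambda$ of [3, Theorem 1] holds with a uniform margin.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ such that $\lambda\le\eta(1-c_0\delta)$.*

*Proof.* Choose $h$ with $Sh=\lambda h$, $\mathbb Eh=0$, $\mathbb Eh^2=1$ and $\mathbb Eh_+^2\ge1/2$. For $u\ge0$, the spectral theorem and Eq. (4) give
$$(\mathbb Eu)^2+\lambda(\mathbb E[uh])^2\le\mathbb E[uSu]\le(\mathbb Eu)^{2\delta}(\mathbb Eu^2)^\eta.\tag{6}$$

Suppose $\eta\le1/3$. Take $u=h_+$ and put $\rho=\mathbb Eu^2/(\mathbb Eu)^2$. Then
$$\lambda\rho/2\le\rho^\eta-1\le3\eta(\rho^{1/3}-1)\le4\eta\rho/9,$$
so $\lambda\le8\eta/9$.

Suppose $\eta>1/3$. We may assume $\lambda\ge\eta^2$, since otherwise the claim holds. Then $\lambda^{-1/\delta}\le27$. For $j\ge1$, Jensen's inequality gives $S|h|^j\ge\lambda^j|h|^j$. The right inequality in Eq. (6) therefore yields $\mathbb E|h|^{2j}\le27^j(\mathbb E|h|^j)^2$. Taking $j=2$ and $j=4$, we get $\mathbb Eh^8\le C$.

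Now take $u=|t+h|$ with $t\ge1$. Since $K^*u\ge|t+K^*h|$, we have $\mathbb E[uSu]\ge t^2+\lambda$. Also $\mathbb Eu^2=t^2+1$ and $\mathbb Eu\le t+Ct^{-7}$. With $x=t^{-2}$, Eq. (6) gives
$$1+\lambda x\le(1+Cx^4)^{2\delta}(1+x)^\eta\le1+\eta x-\frac{\eta\delta x^2}{8}+C\delta x^4.$$
Choosing $x$ to be a small absolute constant proves the claim. ∎

Part (a) of the next lemma is a quantitative form of the argument in [3], which averages the optimality condition against $\mu$. Part (b) handles strongly contracting channels.

**Lemma 3.** *Let $\nu$ be extremal and $d:=\min\{D,1\}$.*

*(a) We have $m\ge\eta d^2/6$.*

*(b) If $\eta\le1/2$, then $m\ge c\alpha^{-23}$.*

*Proof.* (a) Put $x=\mathbb Ef^\gamma/H$. Jensen's inequality under $\nu$ gives $x\le e^{-D}$. Eq. (4) with $q=\gamma$ gives $\mathbb Eg^\gamma/G\le x^\eta$. Averaging Eq. (5), we obtain
$$\delta\,\mathbb E\sigma\ge\delta+\eta x-x^\eta\ge\varphi(D),\qquad\varphi(t):=\delta+\eta e^{-t}-e^{-\eta t}.\tag{7}$$
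Here $\varphi(0)=0$ and $\varphi'(t)\ge\eta\delta te^{-t}$. Hence $\varphi(D)\ge\varphi(d)\ge\eta\delta d^2/6$. The claim follows from $\mathbb E\sigma\le m$.

(b) We first bound $m$ in terms of $d$ without the factor $\eta$. By Eq. (5),
$$\delta\,\mathbb E\sigma=\delta m-\mathbb E[g^\gamma K^*1_Z]/G.$$
We use $g^\gamma\ge1+\gamma(g-1)$ and the Cauchy–Schwarz inequality, together with
$$\operatorname{Var}g\le G^{1/\gamma}-1\le(G-1)/\gamma,\qquad\operatorname{Var}K^*1_Z\le\eta m.$$
Set $\zeta(t)=1-e^{-\eta t}$, so that $1-1/G\le\gamma\zeta(D)$. Then Eq. (7) gives
$$\frac{\varphi(D)}{\zeta(D)}\le\gamma m+\gamma\sqrt{\frac{\eta m}{\zeta(D)}}.$$
The ratio $\varphi/\zeta$ is increasing, because both functions vanish at $0$ and $\varphi'/\zeta'=1-e^{-\delta t}$ is increasing. We may therefore replace $D$ by $d$ on both sides. As $\eta d/2\le\zeta(d)\le\eta d$ and $\delta\ge1/2$, we get
$$m\ge cd^3/\gamma^2.\tag{8}$$

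It remains to bound $d$ from below. We use the elementary inequality
$$x^q-y^q-qy^{q-1}(x-y)\ge|x-y|^q\qquad(x,y\ge0,\ q\ge2).\tag{9}$$
The convex function $\Phi(t):=(1+t)_+^\alpha-1-\alpha t$ satisfies

- $\Phi(t)=\frac{\alpha\gamma}2t^2(1+O(\alpha|t|))$ for $|t|\le1/(2\alpha)$;
- $\Phi(t)\le\max\{|2\alpha t|^2,|2\alpha t|^\alpha\}$ for all real $t$;
- $\Phi(t)\ge\max\{t^2,|t|^\alpha\}$ for $t\ge-1$.

Let $\theta\le1/8$ be a small absolute constant, and suppose that $A:=H-1\le(\theta/(4\alpha))^6$. Note that $A=\mathbb E\Phi(f-1)$. The set $B=\{|f-1|>\theta/\alpha\}$ therefore has $\mu(B)\le(\theta/(4\alpha))^4$.

Put $h_0=(f-1)1_{B^c}$, $h_1=(f-1)1_B$ and $g_i=K^*h_i-\mathbb Eh_i$. Then $g-1=g_0+g_1$, and by convexity
$$G-1\le(1-\theta)\,\mathbb E\Phi\Big(\frac{g_0}{1-\theta}\Big)+\theta\,\mathbb E\Phi\Big(\frac{g_1}{\theta}\Big).\tag{10}$$
Since $|g_0|\le2\theta/\alpha$ and $\mathbb Eg_0^2\le\lambda\mathbb Eh_0^2$, the first term is at most $(1+C\theta)\lambda A$.

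For the second term, let $u\not\equiv0$ be the positive or negative part of $h_1$, and let $q\in\{2,\alpha\}$. Then $\mathbb Eu^q\le A$ and $\rho:=\mathbb Eu^q/(\mathbb Eu)^q\ge\mu(B)^{1-q}$. By Eqs. (9) and (4), and since $\eta\le1/2$,
$$\mathbb E|K^*u-\mathbb Eu|^q\le(\mathbb Eu)^q(\rho^\eta-1)\le2\eta\rho^{-1/2}\,\mathbb Eu^q\le2\eta A\,\mu(B)^{q/4}.$$
Hence $\mathbb E|2\alpha g_1/\theta|^q\le2\eta A$, and the second term in Eq. (10) is at most $4\theta\eta A$.

Finally, $G-1\ge\eta\log(1+A)\ge(1-\theta)\eta A$. Altogether, $(1-5\theta)\eta\le(1+C\theta)\lambda$. For small $\theta$ this contradicts the bound $\lambda\le(1-c_0/2)\eta$ from Lemma 2. Thus $H-1\ge c\alpha^{-6}$ and $d\ge c\alpha^{-7}$, and Eq. (8) finishes the proof. ∎

## IV. Lower bound for the omitted mass

We now prove the main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that $\omega(\alpha)\ge ce^{-\alpha}$ for all $2\le\alpha<\infty$. Moreover,*
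$$\liminf_{\alpha\to\infty}e^{\alpha-1}\omega(\alpha)\ge1.$$

*Proof.* Consider any sequence of orders $\alpha\ge2$, nondegenerate pairs and extremal distributions such that
$$\ell:=\log(1/m)\ge\gamma\qquad\text{and}\qquad\ell\to\infty.$$
We show that $\ell\le\gamma+o(1)$. This proves both claims, since the failure of either would give such a sequence with $\ell-\gamma$ bounded away from zero. We suppress the index, and all statements below hold for sufficiently late terms.

**Step 1: Normalization.** Since $\alpha\le\ell+1$, Lemma 3(b) forces $\eta>1/2$. Lemma 3(a) then gives $\log H\le C\ell\sqrt m$. Define $\kappa:=\eta H^{-\delta}$ and $\varepsilon:=1-\kappa$. Then
$$\delta\le\varepsilon\le\delta(1+C\ell\sqrt m),\qquad\kappa\ge e^{-2\delta}.\tag{11}$$
The number $a:=\varepsilon/(\delta G)$ lies in $[1/H,1]$. The upper bound is the AM–GM inequality $1\le\delta H^\eta+\eta H^{-\delta}$.

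From now on, *we multiply $f$ and $g$ by $a^{1/\gamma}$*, leaving the numbers $H$ and $G$ unchanged. Thus $1/H\le\mathbb Ef\le1$. Put
$$F:=f^\gamma,\qquad z:=F-1,\qquad v:=g^\gamma,\qquad k:=Kv.$$
Eq. (5) becomes
$$k=1+\kappa z-\varepsilon\sigma,\qquad\text{equivalently}\qquad F-k=\varepsilon(z+\sigma).\tag{12}$$
On $Z$ we have $0\le k\le\varepsilon$. Everywhere, $k-1$ has the sign of $z$, and $\kappa|z|\le|k-1|\le|z|$.

We measure the distance of $f$ from $1$ by
$$\psi:=f^\alpha-\alpha f+\gamma=\beta\int_1^Ft^{\beta-2}(t-1)\,dt,\qquad R:=\mathbb E\psi,\qquad p:=R/\gamma.$$
Since $\psi=\gamma$ on $Z$, we have $p\ge m$. The integral shows that $\psi\le z^2/\min\{F,1\}$, and that $z^2/2\le\psi\le\gamma$ where $F\le1$. Consequently,
$$p\le\mu(F<b)+\frac{\mathbb Ez^2}{\gamma b}\quad(0<b<1),\qquad\text{and so}\qquad p\le6\,\mathbb Ez^2.\tag{13}$$

For $t\ge1$, let $J_t:=\mathbb Ef^t-\mathbb Eg^t\ge0$. Since $\mathbb Eg^\alpha=\mathbb E[fk]$, Eq. (12) gives
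$$J_\gamma=\varepsilon\,\mathbb E[z+\sigma],\qquad J_\alpha=\mathbb E[f(F-k)]=\varepsilon\,\mathbb E[fz].$$
We have $\mathbb E[fz]=R+\gamma(\mathbb Ef-1)\le R$. We also have $(f-1)z\ge\sigma$ and, by convexity, $(f-1)z\ge\psi/\alpha$. Therefore
$$0\le J_\gamma\le J_\alpha\le\varepsilon R,\qquad J_\alpha-J_\gamma\ge\varepsilon(p/\beta-m),\qquad|\mathbb Ez|\le R.\tag{14}$$
By Jensen's inequality, $K^*F-v$ is non-negative. Its mean is $J_\gamma\le\varepsilon R$.

**Step 2: Large and small values of $z$.** Let $\tau_0:=m^{1/10}$ and $\tau:=50\tau_0$. We have
$$\mathbb E(f-1)^2\le(H-1)+(1-1/H)^2\le C\ell\sqrt m.$$
Since $|z|>\tau_0$ implies $|f-1|>\tau_0/(2\gamma)$, it follows that $\mu(|z|>\tau_0)\le C\ell^3m^{3/10}\le m^{1/4}$.

Define $U(t):=\mathbb E(z-t)_+^2$ and $L(t):=\mathbb E(-z-t)_+^\beta$. For $t\ge\tau_0$, Lemma 1 gives
$$\begin{aligned}\kappa^2U(t/\kappa)&\le m^{\delta/4}\,\mathbb E(v-1-t)_+^2\le m^{\delta/4}\,U(t),\\ \kappa^\beta L(t/\kappa)&\le m^{\delta/4}\,\mathbb E(1-t-v)_+^\beta\le m^{\delta/4}\,(L(t)+2\varepsilon R).\end{aligned}$$
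In each line we replaced $v$ by $K^*F$ and then applied Jensen's inequality. The first replacement uses $v\le K^*F$. The second uses that $x\mapsto(1-t-x)_+^\beta$ is $2$-Lipschitz on $[0,\infty)$.

By Eq. (11), $\kappa^{-2}m^{\delta/4}\le e^{-\delta\ell/5}$. We iterate both inequalities $n=\lceil1/\delta\rceil$ times, starting from $\tau_0$. Since $\kappa^{-n}\le e^3<25$ and $L(\tau_0)\le2R/\tau_0$, we obtain
$$U(\tau/2)\le m^{1/5}\,\mathbb Ez_+^2,\qquad M:=\mathbb E[|z|^\beta;z<-\tau]\le4L(\tau/2)\le C\tau R+\frac{C\delta R}{e^{\delta\ell/5}-1}.\tag{15}$$

Let $z_0$ be $z$ clipped to $[-\tau,\tau]$, and set $T:=\tau\,\mathbb E|z-z_0|=\mathbb E[z_0(z-z_0)]$. From $\mathbb Ez_+^2\le2\mathbb Ez_0^2+2U(\tau)$ and Eq. (15), we get $\mathbb Ez_+^2\le3\mathbb Ez_0^2$. Hence
$$T\le U(\tau/2)+\tau^{2-\beta}M\le3m^{1/5}\,\mathbb Ez_0^2+\tau^{2-\beta}M.\tag{16}$$
Both $z_0$ and $F-z_0$ are non-decreasing functions of $F$, so their conditional covariance given $Y$ is non-negative. Thus
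$$\begin{aligned}(1-\lambda)\operatorname{Var}z_0&\le\mathbb E[z_0(z_0-Sz_0)]\le\mathbb E[z_0(F-SF)]\\&\le\mathbb E[z_0(F-k)]+\tau\varepsilon R\le\varepsilon\,(\mathbb Ez_0^2+T+\tau R).\end{aligned}$$
The second line uses $SF-k=K(K^*F-v)$, then Eq. (12) and $z_0\sigma\le0$.

Lemma 2 and Eq. (11) give $1-\lambda\ge(1+c_0/4)\varepsilon$. Also $(\mathbb Ez_0)^2\le\tau|\mathbb Ez_0|\le\tau R+T$ by Eq. (14). It follows that $\mathbb Ez_0^2\le C(T+\tau R)$. Inserting Eq. (16) and absorbing its first term, we find
$$\mathbb E[z^2;z\ge-\tau]\le4\,\mathbb Ez_0^2\le C(\tau^{2-\beta}M+\tau R).\tag{17}$$

Since $z\ge-1$, this gives $\mathbb Ez^2\le C(M+\tau R)$. We combine it with $R\le6\gamma\,\mathbb Ez^2$ and Eq. (15). As $\gamma\tau\to0$, the result is
$$e^{\delta\ell/5}-1\le C\gamma\delta.$$
Therefore $\ell\le C\gamma$ and, because $\gamma\le\ell$, also $\delta\ell\le C$. In particular, $\gamma\to\infty$, $\beta\to1$ and $\varepsilon\to0$. Eqs. (15) and (17) now yield
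$$M\le Cp,\qquad\mathbb Ez^2\le Cp,\qquad\mathbb E[z^2;z\ge-\tau]\le C\sqrt\tau\,p.\tag{18}$$
Finally, $p\le6\mathbb Ez^2\le6(m^{1/4}+4\tau^2)$, so $\log(1/p)\ge\gamma/6$.

**Step 3: Averaging Lemma 1 over thresholds.** For $0<\theta<1$, define a function and a probability measure on $(0,1)$ by
$$\Theta_\theta(x):=\frac{x^{1+\theta}-1-(1+\theta)(x-1)}{\theta},\qquad\pi_\theta(db):=\frac{b^\theta(1-b)^{-\theta}}{\Gamma(1+\theta)\Gamma(1-\theta)}\,db.$$
For $x\ge0$ we have
$$\int_0^1(1-x/b)_+^{1+\theta}\,\pi_\theta(db)=\Theta_\theta(x)1_{\{x<1\}}.\tag{19}$$
Indeed, both sides and their first derivatives vanish at $x=1$. On $(0,1)$, the second derivative of the left side is
$$\frac{1+\theta}{\Gamma(\theta)\Gamma(1-\theta)}\int_x^1(b-x)^{\theta-1}(1-b)^{-\theta}\,\frac{db}{b}=(1+\theta)x^{\theta-1},$$
by the substitution $r=(b-x)/(b(1-x))$. This equals $\Theta_\theta''(x)$.

Let $P(b):=\mu(k<b)$ and $N_\theta(b):=\mathbb E(1-k/b)_+^{1+\theta}$. For $\theta\ge1/\gamma$, we apply Lemma 1 with $r=1+\theta$, divide by $b^{1+\theta}$, and integrate against $\pi_\theta$. Adding Jensen's inequality for the convex function $\Theta_\theta(x)1_{\{x\ge1\}}$ gives
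$$\int_0^1\big(P(b)^{-\delta}-1\big)N_\theta(b)\,\pi_\theta(db)\le\Delta_\theta:=\mathbb E\Theta_\theta(v)-\mathbb E\Theta_\theta(k).\tag{20}$$
The integrand is read as $0$ where $P(b)=0$. By Eq. (18),
$$P(b)\le Cp/(1-b)^2.\tag{21}$$

**Step 4: The zero set accounts for almost all of $p$.** We prove that $p/m\to1$. Fix $\theta\in(0,1/2)$.

For each fixed $b'\in(0,1)$, Eqs. (13) and (18) give $\mu(F<b')\ge(1-o(1))p$. On this set $k\le b'+\varepsilon$. Letting $b'\downarrow0$, we see that $\liminf N_\theta(b)/p\ge1$ for each fixed $b\in(0,1)$. Since $P^{-\delta}-1\ge\delta\log(1/P)$, Eqs. (20), (21) and Fatou's lemma give
$$\Delta_\theta\ge(1-o(1))\,\delta p\log(1/p).\tag{22}$$

For an upper bound, write
$$\Delta_\theta=\frac{(1+\theta)J_\gamma-J_{(1+\theta)\gamma}}{\theta}+\big(\mathbb E\Theta_\theta(F)-\mathbb E\Theta_\theta(k)\big).\tag{23}$$
By convexity and Eq. (12), the second term is at most
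$$\varepsilon\,\frac{1+\theta}{\theta}\,\mathbb E[(F^\theta-1)(z+\sigma)]\le\frac{2\varepsilon}{\theta}\,\mathbb Ez^2=o(\varepsilon\gamma p).$$
For the first term, Taylor's formula with $f=f(X)$ and $g=g(Y)$ gives
$$\frac{J_t}{t(t-1)}=\mathbb E\int_0^1(1-r)(f-g)^2\big(g+r(f-g)\big)^{t-2}\,dr.$$
This is log-convex in $t>2$, and it is positive because $G<H$. We extrapolate from $t=\gamma$ and $t=\alpha$ to $t=(1+\theta)\gamma$, and then use Bernoulli's inequality:
$$J_{(1+\theta)\gamma}\ge(1+\theta)^2\Big(\frac{\gamma-1}{\gamma+1}\Big)^{\theta\gamma}J_\gamma\Big(\frac{J_\alpha}{J_\gamma}\Big)^{\theta\gamma}\ge(1-\theta^2)\big(J_\gamma+\theta\gamma(J_\alpha-J_\gamma)\big).$$
The last step also uses that the numerical prefactor tends to $(1+\theta)^2e^{-2\theta}>1-\theta^2$. By Eqs. (14) and (23),
$$\Delta_\theta\le\varepsilon\gamma\big[(1+\theta)p-(1-\theta^2)(p/\beta-m)+o(p)\big]\le\varepsilon\gamma(m+2\theta p).$$
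Comparing with Eq. (22) and letting $\theta\downarrow0$, we conclude that
$$\frac{\log(1/p)}{\gamma}\le\frac mp+o(1).$$
The left side is at least $1/6$, so $p\le7m$. It is then at least $(\ell-\log7)/\gamma\ge1-o(1)$. Since $p\ge m$, this proves $p/m\to1$.

**Step 5: The sharp constant.** We now take $\theta=1/\gamma$ and drop it from the notation. Thus $\Theta(x)=\gamma x^\beta-\alpha x+1$. The density of $\pi$ tends to $1$ pointwise and is at most $(1-b)^{-1/2}$.

We have $\mathbb Ev^\beta=\mathbb EF^\beta-J_\alpha$. By convexity, $\mathbb Ek^\beta\ge\mathbb EF^\beta-\beta\,\mathbb E[f(F-k)]=\mathbb EF^\beta-\beta J_\alpha$. Hence
$$\Delta=\gamma(\mathbb Ev^\beta-\mathbb Ek^\beta)\le J_\alpha\le\varepsilon\gamma p=\delta p(\gamma+o(1)).\tag{24}$$

We claim that $P(b)/m\to1$ for each fixed $b\in(0,1)$. Since $k\le\varepsilon$ on $Z$, we have $P(b)\ge m$ eventually, and $\liminf N(b)/m\ge1$. Suppose that $P(b_0)\ge(1+\xi)m$ along a subsequence, for some $b_0\in(0,1)$ and $\xi>0$. Along it,
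$$\liminf N(b)/m\ge1+\xi(1-b_0/b)^2\qquad(b_0<b<1).$$
Fatou's lemma in Eq. (20), together with Eq. (21), then gives $\liminf\Delta/(\delta\ell m)>1$. This contradicts Eq. (24), because $p/m\to1$ and $\gamma\le\ell$. The claim follows.

For $b\le1-\tau$ we have $N(b)\le M\le Cp$. Since $\delta\ell\le C$,
$$P(b)^{-\delta}\ge e^{\delta\ell}-C\delta\log_+(P(b)/m).$$
The last logarithm tends to $0$ pointwise, and by Eq. (21) it is at most $C+2\log\frac1{1-b}$. Dominated convergence and Eqs. (20) and (24) give
$$(e^{\delta\ell}-1)\,I\le\delta p(\gamma+o(1)),\qquad I:=\int_0^{1-\tau}N\,d\pi.\tag{25}$$

It remains to bound $I$ from below. Let $B=\{z<-\tau\}$. By Eqs. (19) and (18),
$$I\ge\mathbb E[\Theta(k);B]-\pi([1-\tau,1])\,M\ge\mathbb E[\Theta(k);B]-C\sqrt\tau\,p.$$
The binomial series gives $\Theta(1-t)=\sum_{j\ge2}a_jt^j$ on $[0,1]$, with $a_j\ge0$ and $\sum_ja_j=1$. On $B$, Chebyshev's association inequality therefore yields
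$$\Theta(k)\ge\sum_ja_j\kappa^j|z|^j\ge\Theta(\varepsilon)\,\Theta(F).$$
By AM–GM,
$$\gamma\Theta(F)-\psi=\alpha f\big[(\gamma-1)f^\gamma-\gamma f^{\gamma-1}+1\big]\ge0.$$
Also $\mathbb E[\psi;B^c]\le2\,\mathbb E[z^2;B^c]\le C\sqrt\tau\,p$. Thus $I\ge p(\Theta(\varepsilon)-C\sqrt\tau)$. Next,
$$1-\Theta(\varepsilon)=\varepsilon+\gamma\varepsilon(1-\varepsilon^{1/\gamma})\le\varepsilon\log(e/\varepsilon)\le2\varepsilon\log\ell+\ell^{-2},$$
where the last bound is the tangent line at $\ell^{-2}$. Since $\varepsilon\log\ell\to0$ and $\sqrt\tau=o(\ell^{-2})$, we obtain
$$I\ge p\exp(-4\varepsilon\log\ell-4\ell^{-2}).$$
Finally, $e^{\delta\ell}-1\ge\delta\ell e^{\delta\ell/2}$ and $\delta\ell/2\ge4\varepsilon\log\ell$. The left side of Eq. (25) is therefore at least $\delta p(\ell-4/\ell)$. Hence $\ell\le\gamma+o(1)$, as required. ∎

**Corollary 5.** *Let $(\mu,K)$ be nondegenerate and $2\le\alpha<\infty$. Every extremal distribution is at total variation distance at least $ce^{-\alpha}$ from $\mu$. If $\mu$ is uniform on $n$ letters, every extremal distribution has at least $ce^{-\alpha}n$ zero entries.*

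*Proof.* The distance is at least $\mu(Z)-\nu(Z)=m$. In the uniform case $|Z|=mn$. ∎

## V. Upper bounds for the omitted mass

Two binary channels show that Theorem 4 is sharp, both in its asymptotic constant and in its range of orders.

**Theorem 6.** *We have $\limsup_{\alpha\to\infty}e^{\alpha-1}\omega(\alpha)\le1$. Consequently, Eq. (3) holds.*

*Proof.* On $\{0,1\}$, take $\mu=(p,1-p)$ and the Z-channel
$$K=\begin{bmatrix}1&0\\t&1-t\end{bmatrix},\qquad0<t<1.$$
This pair is nondegenerate. For $\alpha\ge2$, every extremal distribution is a point mass. As $t\downarrow0$, the ratios in Eq. (1) for the point masses at $0$ and at $1$ are, respectively,
$$1-\frac{(1-p)\,t}{p\log(1/p)}+o(t)\qquad\text{and}\qquad1-\frac{t}{\gamma\log(1/(1-p))}+o(t).$$
Since $\log(1/(1-p))>p$, the second is larger for small $t$ whenever $\gamma(1-p)\ge\log(1/p)$. In that case the omitted mass is $p$. For any fixed $\xi>1$, the choice $p=\xi e^{-\gamma}$ meets this condition for all large $\alpha$. This proves the first claim. Eq. (3) then follows from Theorem 4 and the trivial bound $\omega\le1$. ∎

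**Theorem 7.** *Let $1<\alpha<2$, $\mu=(1/3,2/3)$ and $K=\mathrm{BSC}(t)$. For all sufficiently small $t>0$, extremal distributions exist and all have full support. Hence $\omega(\alpha)=0$.*

*Proof.* The pair is nondegenerate for $0<t<1/2$. For $\nu=(1/3+s,\,2/3-s)$, a third-order expansion gives
$$\frac{D_\alpha(\nu K\|\mu K)}{D_\alpha(\nu\|\mu)}=\lambda\Big(1+\tfrac12(2-\alpha)(1-\lambda)s+O(s^2)\Big).$$
Thus $\eta>\lambda$, and an extremal distribution exists.

Suppose a point mass is extremal. Its ratio is $1-O(t)$, so $\delta=O(t)$. At the other letter $x'$ we have $g(x')\ge t$. Since $G\le3$, Eq. (5) gives
$$(1-t)\,t^{\alpha-1}\le K(g^\gamma)(x')\le3\delta=O(t).$$
As $\alpha<2$, this is impossible for small $t$. ∎

Binary inputs are asymptotically optimal as $\alpha\to\infty$. The following example shows that they are not optimal at order two.

**Example 1.** Let $\alpha=2$. For a binary input, the ratio in Eq. (1) equals $\log(1+\lambda(e^D-1))/D$, where $D=D_2(\nu\|\mu)$. This is strictly increasing in $D$. An extremal distribution therefore sits on a least likely letter and omits mass at least $1/2$.

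Now take $\mu=(1/4,1/2,1/4)$ on $\{-1,0,1\}$ and $K(\pm1|x)=(1\pm x)/2$, for which $\lambda=1/2$. If $\nu$ has mean $s$, then $D_2(\nu K\|\mu K)=\log(1+s^2)$. A distribution omitting mass at least $1/2$ is either the point mass at $0$, with ratio $0$, or is supported on $\{-1,1\}$, with ratio
$$\frac{\log(1+s^2)}{\log2+\log(1+s^2)}\le\frac12.$$
However, $\nu=(0,1/3,2/3)$ has ratio $\log_2(13/9)>1/2$. Every extremal distribution therefore omits mass exactly $1/4$. Together with Theorem 4, this gives $0<\omega(2)\le1/4$.

## References

[1] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, pp. 925–939, 1976.

[2] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3355–3389, 2016.

[3] L. Jin, A. R. Esposito, and M. Gastpar, "Properties of the strong data processing constant for Rényi divergence," in *Proc. IEEE ISIT*, 2024, pp. 3178–3183. arXiv:2403.10656.

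[4] A. Vandenbroucque, A. R. Esposito, and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570, 2026.

[5] O. S. Abawonse, J. Hązła, and R. O'Donnell, "Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes," arXiv:2508.06940, 2025.

[6] R. Hommura Moore and A. R. Esposito, "Beyond hypercontractivity: Stronger communication converses via Rényi contraction," arXiv:2610.13030, 2026.

[7] S. G. Bobkov and P. Tetali, "Modified logarithmic Sobolev inequalities in discrete settings," *J. Theoret. Probab.*, vol. 19, pp. 289–336, 2006.

[8] P. Caputo, Z. Chen, Y. Gu, and Y. Polyanskiy, "Entropy contractions in Markov chains: Half-step, full-step and continuous-time," arXiv:2409.07689, 2024.

[9] E. A. Carlen and M. Loss, "Sharp constant in Nash's inequality," *Int. Math. Res. Not.*, no. 7, pp. 213–215, 1993.

[10] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.*, vol. 44, no. 4, pp. 1033–1074, 1995.
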